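# The Failure Probability of Gradient Descent on Deep Linear Networks with a One-neuron Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lin and Zhang classified the limits of gradient flow for balanced deep linear networks with a one-neuron layer. In particular, the flow reaches the global minimizer from almost every balanced initialization. We ask whether gradient descent with a small constant step size $\eta$ does the same, and show that it does not. Suppose that the depth is at least four, the input and output dimensions $d_x,d_y$ are at least two, and the target has full rank and distinct singular values $s_1>s_2>\cdots$. Then, for every small $\eta$, gradient descent sends an open set of balanced initializations to the zero predictor. For random initial directions, the probability of missing the global minimizer has exact order
$$\eta^{(d_x+d_y-3+s_1/s_2)/2}.$$
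The exponent depends on the spectrum of the target but not on the depth or the hidden widths.

## 1 Introduction

Much of the theory of deep linear networks is developed for gradient flow with balanced initialization, because the product of the layers then obeys a closed equation [3]. Training uses finite steps, and finite steps destroy balancedness. It is therefore important to know which global conclusions about the flow survive discretization.

**Gradient flow with a one-neuron layer.** Bah et al. [4] proved that the flow converges to a critical point. For networks with a one-neuron layer, Eftekhari [12] obtained convergence to the global minimizer from a large region. Chen, Lin and Zhang [10] then determined the limit of every balanced trajectory. Let $a_i,b_i$ be the coordinates of the initial singular vectors in the singular bases of the target. The flow selects the first index $i$ with $a_i+b_i\ne0$, and it tends to zero if there is none. Failure thus has probability zero. In their experiments, gradient descent even leaves saddles at which the flow stops, which suggests that discretization can only help.

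**Gradient descent on linear networks.** Arora et al. [2] proved convergence under a deficiency margin. For scalar outputs, this margin holds with constant probability under random balanced initialization. Elkabetz and Cohen [13] obtained an almost sure guarantee for scalar outputs, with a step size depending on the initial point. Nguegnang et al. [17] showed that almost every initialization leads to a minimizer among matrices of some undetermined rank. Their result, like the general saddle avoidance theorem [16], refers to Lebesgue measure on the whole parameter space. It gives no such conclusion for balanced initializations, which form a null set.

We study the following question. **If the step size is fixed first and a balanced initialization is then drawn at random, how likely is gradient descent to miss the global minimizer?** To our knowledge, it was not known whether this probability can be positive for arbitrarily small steps when the flow succeeds almost surely.

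### 1.1 Our Contributions

Let the depth be $N\ge4$, let $d_x,d_y\ge2$, and put
$$\gamma=\frac12\Big(d_x+d_y-3+\frac{s_1}{s_2}\Big).$$

- **Collapse caused by discretization.** For every small $\eta$, gradient descent converges to the zero predictor on an open set of balanced initializations of probability $\Omega(\eta^\gamma)$ (Theorem 3.3). Gradient flow reaches the global minimizer from almost every point of this set.

- **Sharp failure probability.** The probability of all failures together, including convergence to the other saddles, is $O(\eta^\gamma)$ (Theorem 4.1).

The mechanism is as follows. With a one-neuron layer, gradient descent keeps the scales of all middle layers exactly equal. The two outer layers rotate, and each discrete rotation adds a little to their norms. Near the origin, the middle layers can therefore vanish while the outer layers still have size $\sqrt\eta$, and training stops.

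### 1.2 Additional Related Work

**Broken conservation laws.** The quadratic drift of the imbalance under a gradient step is well known [11, 17]. Its effect on the choice among minima is studied in [8, 15], and the conservation laws that survive finite steps are classified in [19]. We use backward error analysis [14], which was applied to gradient descent in [6]. We also use a time change of a kind that is standard for homogeneous networks, see for example [5].

**Other kinds of collapse.** Bartlett et al. [7] showed that identically initialized layers can fail on targets with a negative eigenvalue. Tied layers are also the obstruction here, but in their example the flow fails too. Gradient noise can drive training to degenerate subnetworks [9] and, with weight decay, to lower rank [18]. Our setting has neither noise nor regularization.

### 1.3 Organization

Section 2 reduces the dynamics to two vectors and a scalar. Section 3 constructs the collapsing initializations, and Section 4 proves the matching upper bound. Section 5 concludes. The appendices contain the remaining proofs.

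## 2 Preliminaries

For whitened data, the squared loss equals, up to a constant,
$$L=\tfrac12\|W-Z\|_F^2,\qquad W=W_N\cdots W_1,$$
where $W_i\in\mathbb R^{d_i\times d_{i-1}}$, $d_0=d_x$ and $d_N=d_y$. Gradient descent is the iteration $W_i(k+1)=W_i(k)-\eta\nabla_{W_i}L$.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, and a superscript $+$ for the next iterate. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $N$, $Z$ and the scale $\rho$ below. The step size is always below a threshold depending on the same data. Put $m=N-2$, $n=d_x+d_y$ and $d=\min(d_x,d_y)$.

**Assumption 2.1.**

- Target: $Z=\sum_{i=1}^d s_iu_iv_i^\top$ is a singular value decomposition with $s_1>\dots>s_d>0$.
- Network: $N\ge4$ and $\min_jd_j=1$.
- Initialization: $W_iW_i^\top=W_{i+1}^\top W_{i+1}$ for $i<N$, and $W(0)=\rho^Nuv^\top$ with a fixed $\rho>0$. Probabilities refer to independent uniform unit vectors $u,v$.

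The optimal product is $Z_1=s_1u_1v_1^\top$. We put $a_i=u_i^\top u$ and $b_i=v_i^\top v$. After transposing the network if necessary, we assume $d_x=d$.

**Reduced dynamics.** Balanced layers share their nonzero singular values, so every layer initially has rank one. Hence, for some unit vectors $e_i$,
$$W_N=xe_N^\top,\qquad W_i=c\,e_{i+1}e_i^\top\quad(1<i<N),\qquad W_1=e_2y^\top,$$
with $(x,y,c)=(\rho u,\rho v,\rho)$ at step zero. At any point of this form we have $W=c^mxy^\top$. Put
$$E=Z-W,\qquad h=\eta c^m,\qquad \phi=x^\top Zy,\qquad g=x^\top Ey=\phi-c^m|x|^2|y|^2 .$$
The gradient in a middle layer is $-c^{m-1}g\,e_{i+1}e_i^\top$. Gradient descent therefore preserves the form, with
$$x^+=x+hEy,\qquad y^+=y+hE^\top x,\qquad c^+=c+\eta c^{m-1}g. \tag{1}$$
We call $\tau_k=\sum_{l<k}h_l$ the *clock*.

Let $x_i,y_i$ be coordinates in the completed singular bases of $Z$. Define $z=(p,q,\kappa)\in\mathbb R^n$ by
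$$p_i=\frac{x_i+y_i}2,\qquad q_i=\frac{x_i-y_i}2\quad(i\le d),\qquad \kappa=\frac{(x_{d+1},\dots,x_{d_y})}{\sqrt2}.$$
Thus $p_i(0)=\rho(a_i+b_i)/2$ is a multiple of the indicator of [10]. We write $z_i=(p_i,q_i)$ and $\xi=p_1/q_1$, and we let $\zeta$ be $z$ with $z_1$ removed. Put
$$r^2=|z|^2=\frac{|x|^2+|y|^2}2,\qquad D=\frac{|x|^2-|y|^2}2,\qquad \Delta=r^2-c^2,\qquad \mu=c^mr^2,\qquad \nu=c^mD .$$
Let $S=\operatorname{diag}(s_i)$, $H(p,q,\kappa)=(Sp,-Sq,0)$ and $J(p,q,\kappa)=(q,p,\kappa)$. Then (1) gives
$$z^+=(I+hA)z,\qquad A=H-\mu I+\nu J. \tag{2}$$
Moreover, $\phi=\sum_is_i(p_i^2-q_i^2)$, $D=z^\top Jz$ and $g=z^\top Az$.

Let $F$ be the component of $Az$ orthogonal to $z$. Subtracting $(c^+)^2=c^2+2hg+h^2g^2/c^2$ from $(r^+)^2=r^2+2hg+h^2|Az|^2$ yields
$$\Delta^+=\Big(1-\frac{h^2g^2}{c^2r^2}\Big)\Delta+h^2|F|^2. \tag{3}$$
The last term is the imbalance created by rotation.

**Proposition 2.2.** *Every trajectory has the following properties.*

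1. *The iterates are bounded uniformly in $\eta,u,v$. Also $0<c_k\le\min(|x(k)|,|y(k)|)$ and $|D_k|\le\Delta_k\lesssim\eta$.*
2. *The ratio $\phi/(|x||y|)$ is non-decreasing.*
3. *$W(k)\to0$ if and only if $\phi_k\le0$ for all $k$.*
4. *$W(k)$ converges to $0$ or to some $s_ju_jv_j^\top$. If the limit is $s_ju_jv_j^\top$ with $j\ge2$, then $|p_1(k)|\le|q_1(k)|$ for all $k$.*

Item 2 is the discrete counterpart of [10, Proposition 2.2(2)].

**Coordinates for the initialization.** Fix $2\le j\le d$. When $q_j(0)\ne0$, put
$$(\bar p,\bar q,\bar\kappa)=z(0)/|q(0)|,\qquad t=\bar p_1/\bar q_j .$$
The condition $D_0=0$ reads $2\bar p\cdot\bar q+|\bar\kappa|^2=0$ and determines $\bar p_j$. The initialization is thus described by $t$ and the *base* $\beta=(\bar q,(\bar p_i)_{i\ne1,j},\bar\kappa)$. A *line* is the set of initializations with a given base.

On the region $|\bar p|+|\bar\kappa|\le1$,
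$$d\mathbb P\asymp dt\,d\beta, \tag{4}$$
where $\bar q$ carries surface measure on $\mathbb S^{d-1}$. To see this, project $\bar p$ onto $\bar q^\perp$. This identifies $\{q(0)\neq0\}$ diffeomorphically with $T\mathbb S^{d-1}\times\mathbb R^{n-2d}$. The region is compact, and Lebesgue measure on the tangent fibre is $|\bar q_j|^{-1}\prod_{i\ne j}d\bar p_i=dt\prod_{i\ne1,j}d\bar p_i$.

Along a line, $(\bar p_1,\bar p_j)$ moves with velocity $(\bar q_j,-\bar q_1)$, and $\xi_0=t\bar q_j/\bar q_1$. So if $\bar q_1\neq0$ and two points of a line both satisfy $|\zeta(0)|\lesssim|\bar q_j|$, then
$$|\zeta(0)\zeta(0)^\top-\tilde\zeta(0)\tilde\zeta(0)^\top|\le M|\xi_0-\tilde\xi_0| \tag{5}$$
with $M\lesssim1$.

## 3 Convergent Behavior of Trajectories

### 3.1 Descending Trajectories

We say that a trajectory *descends until $K$* if $\phi_k\le0$ for all $k<K$. During this period it behaves like the linear system $dz/d\tau=Hz$.

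**Lemma 3.1.** *Let a trajectory descend until $K$, and put $D_*=\max_{k\le K}|D_k|$. For $l\le k\le K$ and $i\le d$, the following hold.*

- *(a) $c_k\lesssim e^{-s_d\tau_k/2}$ and $|\kappa(k)|\asymp|\kappa(0)|$.*
- *(b) $e^{-s_i(\tau_k-\tau_l)}|z_i(l)|\lesssim|z_i(k)|\le e^{s_i(\tau_k-\tau_l)}|z_i(l)|$.*
- *(c) $p_i(k)=\Pi\cdot\big(p_i(l)+O(D_*|z_i(l)|)\big)$ with $\Pi\asymp e^{s_i(\tau_k-\tau_l)}$. Also $|q_i(k)|\le e^{-s_i\tau_k}|q_i(0)|+O(D_*)$.*
- *(d) $D_*\lesssim\eta\max_i|p_i(0)q_i(0)|\lesssim\eta r_K^2$.*
- *(e) $\Delta_K\lesssim\eta(|\zeta(0)|^2+r_K^2)$.*
- *(f) If $d\ge2$, $|q_1(0)|,|q_2(0)|\ge\rho/3$ and $\tau_K\ge1$, then $\Delta_K\gtrsim\eta$.*

In particular, such a trajectory starts at a point with
$$|p_i(0)|\lesssim r_Ke^{-s_i\tau_K}+\eta r_K^2,\qquad |q_i(0)|\lesssim r_Ke^{s_i\tau_K},\qquad|\kappa(0)|\lesssim r_K. \tag{6}$$

### 3.2 Separation of Two Trajectories

From now on $d\ge2$, except in Example 2. Under gradient flow the set $\{p_1=0\}$ is invariant. Under gradient descent it is not, because (2) gives
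$$\xi^+-\xi=h\,\frac{2s_1\xi+\nu(1-\xi^2)}{1-hs_1-h\mu+h\nu\xi}. \tag{7}$$
When $s_1/s_2$ is large, the error terms in Lemma 3.1 exceed the width of the set we want to measure. We therefore compare trajectories with each other.

Put $T_\eta=(2\gamma/s_d)\log(1/\eta)$. Call a trajectory *regular up to $\sigma$* if $r_k\le2c_k$, $q_1(k)\ne0$ and $|\xi_k|\le1$ whenever $\tau_k\le\sigma$. Since $|g|\lesssim r^2$, at these steps we have $c^+=c(1+O(h))$. Hence $c_k\ge\rho e^{-O(\tau_k)}$, and the clock passes $\sigma$ after finitely many steps. Let $\xi[\sigma]$ be the value of $\xi$ at the last step with $\tau_k\le\sigma$.

**Lemma 3.2.** *Fix $M$, and let $\eta$ be small depending on $M$. If two trajectories satisfy (5) and are regular up to $\sigma\in[0,T_\eta]$, then*
$$|\xi_0-\tilde\xi_0|\le5e^{-2s_1\sigma},\qquad |\xi[\sigma]-\tilde\xi[\sigma]|\le2e^{2s_1\sigma}|\xi_0-\tilde\xi_0|+O(\eta).$$

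### 3.3 Collapse Set

**Theorem 3.3.** *Under Assumption 2.1 with $d\ge2$, for every sufficiently small $\eta$ there is an open set $\mathcal T$ of pairs $(u,v)$ such that $\mathbb P(\mathcal T)\gtrsim\eta^\gamma$ and $W(k)\to0$ on $\mathcal T$.*

**Proof.** Let $\varepsilon\in(0,1)$ be a constant, to be chosen in Step 4. Implied constants below do not depend on $\varepsilon$, although the threshold for $\eta$ may. Define
$$\delta=\varepsilon\sqrt\eta,\qquad T=\frac{\log(1/\delta)}{s_2},\qquad \sigma=\frac{s_1+s_2}{2s_1}\,T .$$
Then $e^{-2s_1\sigma}=\delta^{1+s_1/s_2}$, and $\sigma+1\le T\le T_\eta$ for small $\eta$. Use the coordinates with $j=2$, and consider the box
$$\bar q_1,\bar q_2>\tfrac12,\qquad |t|\le\delta^2,\qquad|\bar\kappa|<\delta,\qquad |\bar q_i|<\delta e^{s_iT},\quad|\bar p_i|<\delta e^{-s_iT}\quad(i\ge3).$$
Since $\delta e^{s_iT}\to0$ for $i\ge3$, its bases have measure $\asymp\delta^{n-4}$. Let $\mathcal T$ consist of the points of the box with $|t|<\delta^2$ for which $|p_1(k)|<|q_1(k)|$ whenever $\tau_k\le\sigma$.

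**Step 1: estimates in the box.** The constraint $D_0=0$ gives $|\bar p_2|\lesssim\delta^2=\delta e^{-s_2T}$. Suppose a trajectory from the box descends until $k$, with $\tau_k\le T+1$. Lemma 3.1(a), (c) and (d) give
$$D_*\lesssim\eta^2,\qquad |\kappa(k)|\lesssim\delta,\qquad |p_i(k)|\lesssim\delta+\eta^2/\delta\lesssim\delta\quad(i\ge2). \tag{8}$$
Suppose also that $\tau_k\le\sigma+1$ and $|p_1(k)|\le|q_1(k)|$. By Lemma 3.1(b),
$$|z_2(k)|\gtrsim\delta^{(s_1+s_2)/(2s_1)}\gg\sqrt\eta .$$
Thus $\phi_k\le O(\delta^2)-s_2|z_2(k)|^2<0$. Also $r_k\le2c_k$, since $\Delta_k\lesssim\eta$.

By induction, $\phi<0$ and $r\le2c$ hold for as long as $\tau\le\sigma+1$ and $|p_1|\le|q_1|$. In particular, trajectories from $\mathcal T$ are regular up to $\sigma$. Membership in $\mathcal T$ is then guaranteed by finitely many strict inequalities, so $\mathcal T$ is open.

**Step 2: one good point on each line.** Fix a base of the box. Let $U_\pm$ be the set of $t\in[-\delta^2,\delta^2]$ for which some $k$ satisfies
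$$\tau_k<\sigma+1,\qquad \pm\xi_k>\eta^{3/2},\qquad |p_1(l)|<|q_1(l)|\ \text{ for all }l\le k .$$
These sets are relatively open, and $\pm\delta^2\in U_\pm$, as one sees by taking $k=0$. They are disjoint: by (7) and (8), $\xi$ moves away from zero on such a stretch once $|\xi|>\eta^{3/2}$.

By connectedness, some $t_0$ lies in neither set. One step changes $\xi$ by $O(\eta)$ when $|\xi|\le1$. By induction, the trajectory from $t_0$ therefore satisfies $|\xi_k|\le\eta^{3/2}$ whenever $\tau_k<\sigma+1$. It is regular up to $\sigma$, and $|t_0|\le2\eta^{3/2}$.

**Step 3: an interval of good points.** Let $|t-t_0|\le e^{-2s_1\sigma}/16$. Then $|t|<\delta^2$, and the two initial values of $\xi$ differ by at most $e^{-2s_1\sigma}/8$.

Suppose the trajectory from $t$ has a first step $k$ with $\tau_k\le\sigma$ and $|\xi_k|>1/2$. Then $|\xi_k|\le1$, so by Step 1 it is regular up to $\tau_k$. Lemma 3.2 gives $|\xi_k|\le\eta^{3/2}+1/4+O(\eta)$, a contradiction. The whole interval therefore lies in $\mathcal T$. By (4),
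$$\mathbb P(\mathcal T)\gtrsim\delta^{n-4}\,\delta^{1+s_1/s_2}=\varepsilon^{2\gamma}\eta^\gamma .$$

**Step 4: the clock never reaches $T$.** Take a trajectory from $\mathcal T$, and let $l$ be its last step with $\tau_l\le\sigma$. Since $|\nu|\le\mu$, equation (2) gives $|q_1^+|\le(1-hs_1)|q_1|$ while $|\xi|\le1$. Hence $|z_1(l)|\lesssim e^{-s_1\sigma}$.

Suppose there is a first step $K$ with $\phi_K>0$ or $\tau_K\ge T$. Then $K>l$ and $\tau_K\le T+1$. By Lemma 3.1(b),
$$|z_1(K)|\lesssim e^{s_1(T-2\sigma)}=\delta .$$
Together with (8), this gives $|p(K)|+|\kappa(K)|\lesssim\delta$.

If $\phi_K>0$, then $|q(K)|\lesssim|p(K)|\lesssim\delta$. If $\tau_K\ge T$, then Lemma 3.1(c) gives $|q_i(K)|\lesssim\delta$ for $i\ge2$. In both cases $r_K^2\lesssim\varepsilon^2\eta$. However, $r_K^2\ge\Delta_K\gtrsim\eta$ by Lemma 3.1(f). This is impossible once $\varepsilon$ is a small enough constant.

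Thus $\phi_k\le0$ and $\tau_k<T$ for all $k$. Proposition 2.2(3) gives $W(k)\to0$. ∎

**Remark 3.4.** The bounds of Step 4 also describe the limit. The middle layers vanish, while $r^2\asymp\eta$ and $|p|+|\kappa|\lesssim\varepsilon\sqrt\eta$. For small $\varepsilon$, both outer layers therefore have norm $\asymp\sqrt\eta$, and $\phi<0$. When $N=4$ this limit is a strict saddle, because giving the two middle layers scales $c$ and $-c$ changes the loss by $c^2\phi+O(c^4)$. Gradient descent cannot use this direction, since the two scales are tied.

### 3.4 Some Examples

**Example 1.** Take widths $(2,1,1,1,2)$ and $Z=\operatorname{diag}(2,1)$. The initial directions form a torus. By Theorem A.1, gradient flow tends to zero only on the circle $v=-u$. Gradient descent tends to zero on a set of area $\Theta(\eta^{3/2})$, by Theorems 3.3 and 4.1.

**Example 2.** Let $d=1$, which covers scalar outputs. Then $\zeta=\kappa$, and Lemma 3.1(a) and (e) give $\Delta_K\lesssim\eta r_K^2$ on a descending trajectory. Collapse therefore forces $r_K\to0$, and (6) gives $p(0)=0$ and $\kappa(0)=0$. By Proposition 2.2(4), gradient descent converges to $Z$ unless $W(0)$ is a negative multiple of $Z$. So the hypothesis $d\ge2$ is needed.

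## 4 Probability of Missing the Global Minimizer

**Theorem 4.1.** *Under Assumption 2.1 with $d\ge2$, there are constants $\eta_0,C>0$, depending only on $N$, $Z$ and $\rho$, such that for all $0<\eta\le\eta_0$,*
$$C^{-1}\eta^\gamma\le\mathbb P\big(W(k)\to0\big)\le\mathbb P\big(W(k)\not\to Z_1\big)\le C\eta^\gamma .$$

The lower bound is Theorem 3.3. For the upper bound, let $\mathcal N$ be the event that the trajectory descends until some $K$ with $\Delta_K\ge c_K^2$. Lemma 4.2 bounds the probability of $\mathcal N$, and Lemma 4.3 bounds the probability of failure outside $\mathcal N$. Together they prove the theorem.

We use two elementary facts. First, while $\Delta\le3c^2$, one step changes $\Delta/c^2$ by $O(\eta)$, because both $c$ and $r$ are multiplied by $1+O(h)$. Second, the densities of $a_1$ and $b_1$ at $a\in(-1,1)$ are $O((1-a^2)^{-1/2})$. Hence, for every interval $I$,
$$\mathbb P(a_1\in I)+\mathbb P(b_1\in I)\lesssim\sqrt{\operatorname{length}(I)}. \tag{9}$$

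### 4.1 Trajectories That Lose Balance

**Lemma 4.2.** $\mathbb P(\mathcal N)\lesssim\eta^\gamma$.

**Proof.** On $\mathcal N$, let $K$ be the first step with $\Delta_K\ge c_K^2$, and put $\omega=|\zeta(0)|$.

**Step 1: location and time.** We have $r_K^2\le2\Delta_K$, so Lemma 3.1(e) gives $r_K\lesssim\sqrt\eta\,\omega$. In particular $\omega>0$. Lemma 3.1(a) and (b) give $\omega\lesssim e^{s_2\tau_K}r_K$. Therefore
$$e^{-s_2\tau_K}\lesssim\sqrt\eta. \tag{10}$$
By (6), $|p(0)|+|\kappa(0)|\lesssim\sqrt\eta\,\omega$. Hence (4) applies, and $\omega\lesssim|\bar q_j|$ for an index $j\ge2$ maximizing $|\bar q_j|$.

If $\tau_K>T_\eta$, then $r_K\lesssim c_K\lesssim\eta^\gamma$ by Lemma 3.1(a), and (6) gives $|a_1+b_1|\lesssim\eta^{2\gamma}$. By (9), this has probability $O(\eta^\gamma)$. It remains to bound the events $\mathcal N_{j,T}$ on which the maximizing index is $j$ and $\lfloor\tau_K\rfloor=T\le T_\eta$.

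**Step 2: the bases.** On $\mathcal N_{j,T}$, (6) gives $|\bar\kappa|\lesssim\sqrt\eta$ and, for $i\ne1,j$,
$$|\bar p_i|\lesssim\sqrt\eta\,e^{-s_iT}+\eta,\qquad|\bar q_i|\lesssim\min(1,\sqrt\eta\,e^{s_iT}).$$
Each of these $d-2$ rectangles has area $O(\eta)$. Any $d-2$ coordinates of a uniform point of $\mathbb S^{d-1}$ are uniformly distributed in the unit ball. So the possible bases have measure $O(\eta^{(n-4)/2})$.

**Step 3: the width on a line.** We claim that $\mathcal N_{j,T}$ meets each line in a set of $t$-diameter $O(\sqrt\eta\,e^{-s_1T})$. Put $\delta=\sqrt\eta\,|\bar q_j|$, so that $r_K\lesssim\delta$.

If $|p_1(l)|>|q_1(l)|$ for some $l\le K$, then Lemma 3.1(b) and (c) give
$$\delta\gtrsim|p_1(K)|\gtrsim e^{s_1(T-\tau_l)}|z_1(l)|\gtrsim e^{s_1(T-2\tau_l)}|\bar q_1| .$$
Also $|\bar q_1|\lesssim\delta e^{s_1T}$ by (6). Define $\sigma\in[-\infty,\infty)$ by
$$e^{2s_1\sigma}=\frac{|\bar q_1|e^{s_1T}}{C_1\delta},$$
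where $C_1$ is a large constant. Then $\sigma<T$, and every $l$ as above has $\tau_l>\sigma$. Note that $\sigma$ depends only on the line and on $T$.

If $\sigma\ge0$, all trajectories of $\mathcal N_{j,T}$ on the line are regular up to $\sigma$, and any two satisfy (5). Lemma 3.2 gives
$$|t-\tilde t|\le5e^{-2s_1\sigma}|\bar q_1/\bar q_j|=5C_1\sqrt\eta\,e^{-s_1T}.$$
If $\sigma<0$, then $|\bar q_1|\lesssim\delta e^{-s_1T}$. Lemma 3.1(c) gives $|p_1(0)|\lesssim\delta e^{-s_1T}+\eta|z_1(0)|$. Hence $|\bar p_1|\lesssim\delta e^{-s_1T}$, that is, $|t|\lesssim\sqrt\eta\,e^{-s_1T}$. This proves the claim.

**Step 4: summation.** Steps 2 and 3 give $\mathbb P(\mathcal N_{j,T})\lesssim\eta^{(n-3)/2}e^{-s_1T}$. Summing over $j$ and over the integers $T$ allowed by (10) gives $O(\eta^{(n-3)/2+s_1/(2s_2)})=O(\eta^\gamma)$. ∎

### 4.2 The Remaining Trajectories

**Lemma 4.3.** $\mathbb P\big(\{W(k)\not\to Z_1\}\setminus\mathcal N\big)\lesssim\eta^{2\gamma}$.

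**Proof.** If $W(k)\to0$ outside $\mathcal N$, then $r_k^2\le2c_k^2\to0$, and (6) gives $p(0)=0$. This event is null, and so is $\{z_1(0)=0\}$. Let $\mathcal B$ be the set of remaining failures outside $\mathcal N$. On $\mathcal B$ we have $z_1(k)\neq0$ for all $k$, because $I+hA$ acts invertibly on $z_1$. Proposition 2.2(4) then gives $q_1(k)\ne0$ and $|\xi_k|\le1$.

**Step 1: regularity up to $T_\eta$.** Suppose $1\le\Delta_k/c_k^2\le3$. Then $c_k^2\lesssim\eta$. As we are outside $\mathcal N$, some earlier $\phi_l$ is positive, so $\phi_k>0$ by Proposition 2.2(2). Equations (1) and (3) give
$$c^+\ge c(1-16hc^{m+2})\ge c(1-O(\eta h)),\qquad \Delta^+\le\Delta+O(h^2c^2).$$
Thus $\Delta/c^2$ increases by at most $O(\eta h_k)$ at such a step. It enters $[1,3]$ only at values $1+O(\eta)$. Hence it stays below $1+O(\eta T_\eta)<3$ while $\tau_k\le T_\eta$, and every trajectory in $\mathcal B$ is regular up to $T_\eta$.

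**Step 2: thinness.** Consider the part of $\mathcal B$ with $|a_1|\le|b_1|$. The other part is treated by exchanging the roles of $u$ and $v$. Write $u=a_1u_1+\sqrt{1-a_1^2}\,\hat u$ with $\hat u\perp u_1$. Condition on $\hat u$ and $v$, which are independent of $a_1$.

Take two values $a,\tilde a$ of $a_1$ in this part of $\mathcal B$. We have $|\zeta(0)|\lesssim\sqrt{1-a^2}$, and likewise for $\tilde a$. Also $|\zeta(0)-\tilde\zeta(0)|\lesssim|\sqrt{1-a^2}-\sqrt{1-\tilde a^2}|$. So the left side of (5) is $O(|a^2-\tilde a^2|)$. On the other hand,
$$|\xi_0-\tilde\xi_0|=\frac{2|b_1|\,|a-\tilde a|}{|a-b_1|\,|\tilde a-b_1|}\ge\frac{|a-\tilde a|}2 .$$
Thus (5) holds, and Lemma 3.2 gives $|a-\tilde a|\le10e^{-2s_1T_\eta}\le10\eta^{4\gamma}$. The lemma follows from (9). ∎

**Remark 4.4.** The proof explains the ratio $s_1/s_2$ in the exponent. Imbalance is created by rotation, so collapse needs initial mass outside the first singular pair. That mass must then shrink by a factor $\sqrt\eta$, at a rate no faster than $s_2$. During this wait, changes in the indicator $a_1+b_1$ are amplified at rate $s_1$.

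## 5 Conclusion

For balanced networks of depth at least four with a one-neuron layer, the almost sure convergence of gradient flow does not pass to gradient descent at any small constant step size, once the input and output dimensions exceed one. The failure probability has exact order $\eta^\gamma$, and collapse to zero accounts for at least a constant fraction of it.

This probability is very small in high dimensions, and the collapse relies on exact equality of the middle scales. Our argument needs $N\ge4$ to keep their common scale positive, and we make no claim for $N\le3$. Wider bottlenecks, where the reduction (1) is unavailable, are not covered either.

## Appendix A: Auxiliary Results

### A.1 Previous Results

**Theorem A.1** ([10, Theorem 3.8]). *Under Assumption 2.1, gradient flow satisfies $W(t)\to s_iu_iv_i^\top$, where $i\le d$ is the least index with $a_i+b_i\ne0$. If there is no such index, then $W(t)\to0$.*

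**Theorem A.2** (a special case of [1, Theorem 3.2]). *Let $L$ be real analytic. A bounded gradient descent sequence with constant step $\eta$ that satisfies $L^+\le L-\frac\eta2|\nabla L|^2$ at every step converges to a critical point.*

### A.2 Auxiliary Lemma

The following is the standard construction of a modified equation [14, Chapter IX], for a step that depends on the state.

**Lemma A.3.** *Let $G(\vartheta,h)$ be smooth for small $|h|$, and equal to $\vartheta$ when $h=0$ or when $\vartheta$ lies outside a fixed compact set. Let $f=\partial_hG(\cdot,0)$, and let $w(\vartheta)$ be a smooth real function. For every integer $a\ge1$ there are smooth functions $R(\vartheta,\eta)$ and $Q(\vartheta,\eta)$, defined for small $|\eta|$ and compactly supported in $\vartheta$, such that the flow $\Psi$ of $f+\eta wR$ satisfies*
$$\Psi_h(\vartheta)-G(\vartheta,h)=h^2\eta^{a-1}Q(\vartheta,\eta)\qquad\text{at }h=\eta w(\vartheta).$$

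**Proof.** For $a=1$, take $R=0$ and use Taylor's formula. For the induction step, note that subtracting $\epsilon B$ from a vector field changes its time-$h$ map by $-h\epsilon B(\vartheta)$ plus $h^2\epsilon$ times a smooth function. Take $\epsilon=\eta^a$ and $B=wQ$. The first term cancels the defect, and the remainder has the form required for $a+1$. ∎

## Appendix B: Missing Proofs

### B.1 Proof of Proposition 2.2

**Item 1.** Boundedness follows the argument of [11, 17]. Let $L_0$ bound the initial loss, and suppose $L^+\le L-\frac\eta2|\nabla L|^2$ has held at all steps before $k$. Then $|W(k)|\le R_0:=|Z|+\sqrt{2L_0}$.

The inner product $\langle W_i,\nabla_{W_i}L\rangle$ does not depend on $i$. Hence at step $k$ the numbers $|x|^2,|y|^2,c^2$ differ by at most $\eta^2\sum_{l<k}|\nabla L(l)|^2\le2\eta L_0\le1$. As $|W|=|c|^m|x||y|$, all three are at most $R_0^{2/N}+1$. So the iterate lies in a fixed ball. For small $\eta$, smoothness of $L$ on a larger ball gives the descent inequality at step $k$, which closes the induction.

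Since $m\ge2$, we have $c^+=c(1+\eta c^{m-2}g)>0$ whenever $c>0$. Using $|Ey|\ge|g|/|x|$ in (1),
$$|x^+|^2-(c^+)^2\ge\Big(1-\frac{h^2g^2}{c^2|x|^2}\Big)(|x|^2-c^2).$$
The factor is positive, because $h|g|/(c|x|)\le\eta c^{m-1}|Ey|\lesssim\eta$. Thus $|x|\ge c$ at all steps, and likewise $|y|\ge c$. These two inequalities say that $|D|\le\Delta$.

**Item 2.** Let $\hat x,\hat y$ be the normalized vectors. Put $\lambda=\hat x^\top Z\hat y$, $G_1=Z\hat y-\lambda\hat x$ and $G_2=Z^\top\hat x-\lambda\hat y$. Since $h|y|/|x|\le\eta c^{m-1}|y|\lesssim\eta$, the vector $x^+$ is a positive multiple of $\hat x+\theta_1G_1$ with $0\le\theta_1\lesssim\eta$. Likewise $y^+$ is a positive multiple of $\hat y+\theta_2G_2$ with $0\le\theta_2\lesssim\eta$.

The function $\phi/(|x||y|)$ has gradient $(G_1,G_2)$ at $(\hat x,\hat y)$ and a bounded Hessian nearby. Hence
$$\lambda^+-\lambda\ge\sum_{i=1,2}\big(\theta_i-O(\theta_i^2)\big)|G_i|^2\ge0 .$$

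**Item 3.** We have $c^N\le|W|\lesssim c^m$, so $W\to0$ exactly when $c\to0$. If $\phi\le0$ at all steps, then $c^+\le c-\eta c^{2m+3}$, and $c\to0$. Conversely, suppose some $\phi_l$ is positive and $W\to0$. By Item 2, $g=|x||y|(\lambda-|W|)$ is eventually positive. Then $c$ eventually increases, a contradiction.

**Item 4.** By Theorem A.2 the iterates converge to a critical point. If $c>0$ there, then $Ey=0$ and $E^\top x=0$, which gives $W=s_ju_jv_j^\top$ for some $j$.

Suppose $j\ge2$ and $|p_1|>|q_1|$ at some step, that is, $x_1y_1>0$. By (1),
$$x_1^+=(1-hc^m|y|^2)x_1+hs_1y_1,\qquad y_1^+=(1-hc^m|x|^2)y_1+hs_1x_1 .$$
So $x_1$ and $y_1$ keep their common sign. In the limit $|x|,|y|\asymp1$, so $c^m|x|^2$ and $c^m|y|^2$ equal $s_j(1+O(\eta))<s_1$. Hence $|x_1+y_1|$ eventually increases. This contradicts $x_1,y_1\to0$. ∎

### B.2 Proof of Lemma 3.1

In coordinates, (2) reads
$$p_i^+=(1+hs_i-h\mu)p_i+h\nu q_i,\qquad q_i^+=(1-hs_i-h\mu)q_i+h\nu p_i,\qquad\kappa^+=(1-h\mu+h\nu)\kappa. \tag{11}$$

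**(a)** Before step $K$ we have $\phi\le0$, so $|p|\lesssim|q|$ and $c^+\le c$. Since $|\nu|\lesssim\eta$, (11) gives $|q^+|\le(1-hs_d/2)|q|$. Also $c\le|y|=|p-q|\lesssim|q|$. This bounds $c_k$ for $k<K$, and $c_K\le c_{K-1}$ covers the last step. Comparing sums with integrals, we obtain
$$\sum_{k<K}h_kc_k^m\lesssim1,\qquad\sum_{k<K}h_k^2\lesssim\eta,\qquad\sum_{k<K}h_k\mu_k\lesssim1,\qquad\sum_{k<K}h_k|\nu_k|\lesssim D_*. \tag{12}$$
The multiplier of $\kappa$ lies in $[1-2h\mu,1]$, so (12) gives the second claim.

**(b)** On $z_i$, the symmetric matrix $I+hA$ has eigenvalues $1-h\mu\pm h\sqrt{s_i^2+\nu^2}$. They lie in $[1-hs_i-2h\mu,\,1+hs_i]$. Take products and use (12).

**(c)** Put $\Pi_{l,k}=\prod_{l\le j<k}(1+h_js_i-h_j\mu_j)$. By (12), $\Pi_{l,k}\asymp e^{s_i(\tau_k-\tau_l)}$. By (11), (b) and (12),
$$\frac{p_i(k)}{\Pi_{l,k}}-p_i(l)=\sum_{l\le j<k}\frac{h_j\nu_jq_i(j)}{\Pi_{l,j+1}}=O(D_*|z_i(l)|).$$
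The bound for $q_i$ follows from $|q_i^+|\le e^{-hs_i}|q_i|+O(h|\nu|)$.

**(d)** Since $JH=-HJ$ and $J^2=I$, we have $z^\top(AJ+JA)z=-2\mu D+2\nu r^2=0$ and
$$AJA=-JH^2+2\nu H+(\mu^2+\nu^2)J-2\mu\nu I .$$
Therefore
$$D^+=D-2h^2\sum_is_i^2p_iq_i+O(h^2|D|).$$
Let $\pi=\max_i|p_i(0)q_i(0)|$. By (11), $|p_i^+q_i^+|\le|p_iq_i|+O(h|\nu|)$, so $|p_iq_i|\le\pi+O(D_*)$ up to step $K$. Summing the recursion for $D$ gives $D_*\lesssim\eta(\pi+D_*)$, and hence $D_*\lesssim\eta\pi$.

By (b) and (c), $|p_i(0)|\lesssim r_Ke^{-s_i\tau_K}+D_*$ and $|q_i(0)|\lesssim\min(1,r_Ke^{s_i\tau_K})$. Thus $\pi\lesssim r_K^2+\eta\pi$, which gives $\pi\lesssim r_K^2$.

**(e)** Since $F$ is also the component of $(H+s_1I+\nu J)z$ orthogonal to $z$,
$$|F|\lesssim|p|+\sum_{i\ge2}|q_i|+|\kappa|+D_* .$$
Apply (c) backwards from $K$ for $p$, and forwards from $0$ for $q_i$. With (a) and (d), this gives $|F|\lesssim|\zeta(0)|+r_K$ at all steps up to $K$. Now sum (3) and use (12).

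**(f)** We have $|z(k)-z(0)|\lesssim\tau_k$. So there is a constant $\tau_*\in(0,1)$ such that $|q_1|,|q_2|\ge\rho/4$ and $c\ge\rho/2$ while $\tau_k\le\tau_*$. At these steps $h\gtrsim\eta$, and
$$|F|\ge\min_{\lambda\in\mathbb R}\big((s_1+\lambda)^2q_1^2+(s_2+\lambda)^2q_2^2\big)^{1/2}-O(\eta)\gtrsim1 .$$
Hence $\sum_{k<K}h_k^2|F_k|^2\gtrsim\eta$. For the damping factors in (3), note that $c-c^+=h|g|/c$ and $|g|\lesssim r^2$. This gives
$$\sum_{k<K}\frac{h_k^2g_k^2}{c_k^2r_k^2}\lesssim\eta\sum_{k<K}(c_k-c_{k+1})\le\eta\rho .$$
The product of the damping factors is therefore at least $1/2$, and $\Delta_K\gtrsim\eta$. ∎

### B.3 Proof of Lemma 3.2

**Step 1: a flow that follows the iterates.** Let $X=z_1z_1^\top\oplus\zeta\zeta^\top$ and $Y=X/c^2$. The matrices $H$ and $J$ respect the two blocks. Hence
$$r^2=\operatorname{tr}X,\qquad D=\operatorname{tr}JX,\qquad X^+=(I+hA)X(I+hA),\qquad c^+=c(1+h\operatorname{tr}AY).$$
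The matrix $A$ is a polynomial in $(Y,c)$. Together with (7), this shows that $\vartheta=(Y,c,\xi)$ evolves by a map $G(\vartheta,h)$ with $h=\eta c^m$. For small $h$, this map is smooth on bounded sets, including at $c=0$. Regular trajectories stay in a fixed ball, so we may cut off $G-\vartheta$ outside a larger one.

Apply Lemma A.3 with $w=c^m$. For small $\eta$, the modified field has a Lipschitz constant $\Lambda$ that does not depend on $a$. Summing the local errors gives
$$|\Psi_{\tau_k}(\vartheta_0)-\vartheta_k|\le C_a\eta^a\tau_ke^{\Lambda\tau_k}\qquad(\tau_k\le\sigma).$$
Recall that $c_k\ge\rho e^{-O(\tau_k)}$ and $\sigma\le T_\eta=O(\log(1/\eta))$. We can thus fix $a$ so large that this error is at most $\eta c_k$. Since also $h_k\lesssim\eta c_k$,
$$\Psi_\tau(\vartheta_0)=\vartheta_k+O(\eta c_k)\qquad\text{for }\tau_k\le\tau\le\min(\tau_{k+1},\sigma). \tag{13}$$

**Step 2: the modified equations.** From now on, all variables refer to the modified flow. Put $b=c^2$ and $X=bY$. By (13), on $[0,\sigma]$ the solution stays in the convex set
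$$\Omega=\{(X,b,\xi):\ |X|\le5b,\ 0<b\le C,\ |\xi|\le2\}$$
for a constant $C$. Also by (13), $\Delta=\operatorname{tr}X-b$ and $D=\operatorname{tr}JX$ are $O(\eta)$, and $X$ is within $O(\eta)$ of a positive semidefinite matrix.

In these variables the uncorrected field is
$$X'=AX+XA,\qquad b'=2\operatorname{tr}AX,\qquad\xi'=2s_1\xi+\nu(1-\xi^2).$$
It conserves $\Delta$ and $D$. Each component of the correction is $\eta c^m$ times a smooth function of $(Y,c,\xi,\eta)$. Differentiating in $X$ or $b$ costs at most a factor $c^{-2}$. As $m\ge2$, the correction is $\eta$ times a Lipschitz function on $\Omega$.

Write $\mathcal L$ for any function on $\Omega$ that is bounded and Lipschitz uniformly in $\eta$, and put $\ell=1+m/2$. Since $\mu=b^\ell+b^{m/2}\Delta$ and $\nu=b^{m/2}D$, the modified flow satisfies
$$\begin{aligned}X'&=HX+XH-2b^\ell X+\Delta\mathcal L+D\mathcal L+\eta\mathcal L,\\ \xi'&=2s_1\xi+D\mathcal L+\eta\mathcal L,\\ (\Delta,D)'&=\eta\mathcal L .\end{aligned} \tag{14}$$

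**Step 3: comparison.** On symmetric matrices, use the norm
$$\|V\|_*=\max_{0\preceq P\preceq I}|\operatorname{tr}PV|=\tfrac12\big(\|V\|_{\rm nuclear}+|\operatorname{tr}V|\big).$$
For the two solutions, put $V=\tilde X-X$ and
$$\mathcal E=\|V\|_*+|\tilde\xi-\xi|+\eta^{-1/2}\big(|\tilde\Delta-\Delta|+|\tilde D-D|\big).$$
We have $\tilde b-b=\operatorname{tr}V-(\tilde\Delta-\Delta)$. So (14) and the mean value theorem give
$$V'=HV+VH-2\tilde b^\ell V-(\operatorname{tr}V)B+O(\sqrt\eta\,\mathcal E)$$
for some $B=B(\tau)\succeq0$, and
$$(\tilde\xi-\xi)'=2s_1(\tilde\xi-\xi)+O(\sqrt\eta\,\mathcal E). \tag{15}$$

The right derivative of a norm is subadditive in the direction, so we can treat the terms of $V'$ separately.

- The term $HV+VH$ contributes at most $2s_1\|V\|_*$, because $0\preceq e^{\epsilon H}Pe^{\epsilon H}\preceq e^{2s_1\epsilon}I$ for $\epsilon\ge0$.
- The term $-2\tilde b^\ell V$ contributes at most zero.
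- The term $-(\operatorname{tr}V)B$ raises the nuclear norm at rate at most $|\operatorname{tr}V|\operatorname{tr}B$, and it lowers $|\operatorname{tr}V|$ at exactly that rate. It too contributes at most zero.

Together with (15) and the last line of (14), this shows that the right derivative of $\mathcal E$ is at most $(2s_1+O(\sqrt\eta))\mathcal E$. Hence $\mathcal E(\tau)\le2e^{2s_1\tau}\mathcal E(0)$ on $[0,\sigma]$.

At time zero we have $\Delta=D=0$ and
$$z_1z_1^\top=\frac{\rho^2-|\zeta|^2}{1+\xi^2}\begin{pmatrix}\xi^2&\xi\\ \xi&1\end{pmatrix}.$$
So (5) gives $\mathcal E(0)\lesssim(1+M)|\tilde\xi_0-\xi_0|$. Integrating (15), we obtain
$$\tilde\xi(\sigma)-\xi(\sigma)=e^{2s_1\sigma}(\tilde\xi_0-\xi_0)\Big(1+O\big((1+M)\sqrt\eta\,T_\eta\big)\Big).$$
For small $\eta$ the last factor lies in $[1/2,2]$. By (13), the left side equals $\tilde\xi[\sigma]-\xi[\sigma]+O(\eta)$, whose absolute value is at most $2+O(\eta)$. Both inequalities of the lemma follow. ∎
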